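# REGULARIZATION WITHOUT INVERSE-STRONG MONOTONICITY FOR SYSTEMS OF CONTINUOUS MONOTONE EQUATIONS WITH A GENERIC SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a consistent finite system of equations with everywhere defined monotone hemicontinuous mappings in a separable reflexive Banach space. Regularizing a weighted sum of the equations is known to work when all mappings but one are inverse-strongly monotone, and it can fail for two skew matrices. We let an explicit iteration dwell on one equation at a time, in the order given by a normal sequence. Suppose that some solution is a *regular point* of all the mappings. Under a priori parameter rules that allow noisy data, we prove strong convergence to the solution nearest to the initial guess: for averaged Galerkin iterates in a smooth **E**-space, and for the iterates themselves in a Hilbert space. Every point is regular for a Gâteaux differentiable, potential or inverse-strongly monotone mapping. For any continuous monotone mapping, all points outside a meager set are regular. A Lipschitz system in the plane shows that no nonnegative weights of sum at most one can remove the exceptional set.

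*2020 Mathematics Subject Classification.* 47H05, 47J06, 47J25, 47H25.

*Key words and phrases.* Monotone mapping, system of ill-posed equations, Browder–Tikhonov regularization, normal sequence, nonlinear ergodic theorem.

## 1. Introduction

Several indirect measurements of one unknown lead to a system $A_i(x)=f_i$, $i=0,\dots,N$, with inexact right-hand sides. When the mappings are monotone, it is attractive to regularize a weighted sum of the equations. The sum is again monotone, and the associated iteration of zero order needs no derivatives, adjoints or inner solves.

Buong [6] developed this approach for potential mappings, and Thuy [16] treated inverse-strongly monotone ones. Huong, Kim and Thuy [12] allowed one mapping, $A_0$, to be merely monotone and hemicontinuous, the others being inverse-strongly monotone. They proved convergence for

$$A_0(x)-f_0^\delta+\alpha^\mu\sum_{i=1}^N\big(A_i(x)-f_i^\delta\big)+\alpha J(x-x^+)=0,\qquad 0<\mu<1, \tag{1.1}$$

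and also studied its finite-dimensional approximation and an explicit iteration in Hilbert space.

Each of these hypotheses ensures that, for a consistent system, a zero of the sum solves every equation. With two merely monotone mappings this is false, and (1.1) can miss the solution for almost all consistent data (Example 6.3). The usual remedies change the method. One passes to resolvents, keeps a copy of the unknown for each equation, or adds extragradient and projection steps, as in [7] for Lipschitz mappings.

We show that for most solutions it is enough to change the weights. Our iteration works on one equation for a unit of time and then moves to another, following a normal sequence. Skew parts of the mappings produce no dissipation, but under this schedule their rotations average out.

The only structural hypothesis is that some solution is *regular* (Definition 3.1). For continuous monotone mappings it holds whenever the data come from a point outside a meager set. For Gâteaux differentiable mappings it always holds. No growth or Lipschitz condition is imposed. Examples show that the normal sequence cannot be replaced by a periodic one and that regularity cannot be omitted.

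Several ingredients are classical. Explicit iterative regularization of a single monotone equation goes back to work such as Bruck's [5]. Convergence of anchored iterations is closely related to Baillon's ergodic theorem [2]; see Wittmann [17]. Dafermos and Slemrod [8] showed that a single contraction semigroup acts by affine isometries on its strong limit sets. Lemma 2.2 is a form of Furstenberg's correspondence principle, and Lemma 2.3 uses the argument of Hopf [11]. Independence of the limit from the driving sequence is familiar from the linear random ergodic theorem [14]. The new step is to show that, at a regular solution, weak limits of the nonlinear switched iteration obey linear equations, and that regularity is generic.

Section 2 collects the tools. Section 3 describes the method and studies regular points. Section 4 proves the ergodic result on which the rest depends. Section 5 treats finite-dimensional approximation in Banach spaces. Section 6 treats Hilbert spaces, including noncommuting nonexpansive mappings, and ends with three examples.

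## 2. Preliminaries

Throughout, $E$ is a real separable reflexive Banach space, and $E$ and $E^*$ are strictly convex. We write $J$ for the normalized duality mapping. We call $E$ an **E**-space if, in addition, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.

A mapping $A:E\to E^*$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is inverse-strongly monotone if this quantity is at least $\lambda\|Ax-Ay\|^2$ for some $\lambda>0$. It is potential if it is the Gâteaux derivative of a convex function. For monotone hemicontinuous $A:E\to E^*$ we use three standard facts [1]:

- $A$ is locally bounded.
- $A+J$ is surjective.
- $Ax=f$ if and only if $\langle Ay-f,y-x\rangle\ge0$ for all $y$ (Minty's lemma).

Fix a continuous inner product $(\cdot,\cdot)$ on $E$, with norm $|\cdot|$. One may take $(x,y)=\sum_k2^{-k}\langle e_k^*,x\rangle\langle e_k^*,y\rangle$, where the unit functionals $e_k^*$ separate points. If $E$ is a Hilbert space, we take its own inner product. The completion $H$ gives an evolution triple $E\subset H\subset E^*$. If $y\in L^2_{\rm loc}(\mathbb R;E)$ and $\dot y\in L^2_{\rm loc}(\mathbb R;E^*)$, then $y$ has a continuous $H$-valued representative, and

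$$|y(t)|^2-|y(s)|^2=2\int_s^t\langle\dot y,y\rangle \tag{2.1}$$

(see [15, Chapter III]).

**Definition 2.1.** A sequence $\sigma=(\sigma_n)_{n\ge0}$ in a finite alphabet $\Lambda$ is *normal* if, for every $k$, each word of length $k$ occurs in it with asymptotic frequency $(\#\Lambda)^{-k}$.

Listing all words by length, and lexicographically within each length, gives Champernowne's normal sequence. Independent uniform choices give a normal sequence almost surely.

Let $\Omega=\Lambda^{\mathbb Z}$ carry the uniform product measure, with expectation $\mathbb E$ and shift $(\tau\omega)_n=\omega_{n+1}$. Give $X=\Omega\times[0,1]$ the product measure. Extend $\sigma$ arbitrarily to negative indices and put

$$\pi(t)=\big(\tau^{\lfloor t\rfloor}\sigma,\ t-\lfloor t\rfloor\big)\in X.$$

For a function $\varphi$ on $[0,T]$, write $\operatorname{av}\varphi=T^{-1}\int_0^T\varphi$.

**Lemma 2.2.** *Let $\sigma$ be normal and let $Y$ be a separable reflexive space. Suppose that $T_j\to\infty$, $p_j\in L^2(0,T_j;Y)$ and $\sup_j\operatorname{av}\|p_j\|^2<\infty$. Then there is $p\in L^2(X;Y)$ such that, along a subsequence,*

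$$\operatorname{av}\big[(\Phi\circ\pi)\,p_j\big]\rightharpoonup\int_X\Phi\,p\qquad\text{for all }\Phi\in C(X).$$

*Proof.* Normality and the Stone–Weierstrass theorem give $\operatorname{av}(\Phi\circ\pi)\to\int_X\Phi$ for all $\Phi\in C(X)$. Since $C(X;Y^*)$ is separable, along a subsequence the limit $\ell(\Psi)=\lim\operatorname{av}\langle\Psi\circ\pi,p_j\rangle$ exists for every $\Psi\in C(X;Y^*)$. By the Cauchy–Schwarz inequality, $|\ell(\Psi)|\le C\|\Psi\|_{L^2(X;Y^*)}$. Hence $\ell$ is represented by an element $p$ of $L^2(X;Y^*)^*=L^2(X;Y)$. □

**Lemma 2.3.** *Let $g\in L^2(\Omega;H)$. Suppose that*

$$|g(\tau\omega)-g(\tau\omega')|=|g(\omega)-g(\omega')|$$

*for all $\omega,\omega'$ in a set of full measure that satisfy $\omega_0=\omega_0'$. Then $g$ is constant almost everywhere.*

*Proof.* We may take that set to be invariant under $\tau$. Let $\omega,\omega''$ be independent. Let $\omega'$ agree with $\omega$ at indices $n\ge0$ and with $\omega''$ at indices $n<0$. Almost surely,

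$$|g(\omega)-g(\omega')|=|g(\tau^n\omega)-g(\tau^n\omega')|\qquad(n\ge0).$$

Approximate $g$ within $\varepsilon$ in $L^2$ by a function of finitely many coordinates. For large $n$ this function has the same value at $\tau^n\omega$ and $\tau^n\omega'$. Thus $g(\omega)-g(\omega')$ has $L^2$-norm at most $2\varepsilon$, and so it vanishes almost surely. Letting $n\to-\infty$ gives $g(\omega')=g(\omega'')$ in the same way. Two independent copies of $g$ are therefore equal. □

## 3. Problem and method

Let $A_0,\dots,A_N:E\to E^*$ be monotone and hemicontinuous. We assume that the system

$$A_i(x)=f_i,\qquad i=0,\dots,N, \tag{3.1}$$

has a nonempty solution set $S$. By Minty's lemma, $S$ is closed and convex. We seek the point $x^0\in S$ nearest to a given $x^+\in E$, from data satisfying $\|f_i^\delta-f_i\|\le\delta$.

Fix a normal sequence $\sigma$ in the alphabet

$$\Lambda=\{0,\dots,N\}\times\{1,\sqrt2\}.$$

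A letter $(i,w)$ selects an equation and a weight. Two incommensurable weights are used to prevent resonance.

Let $V\ne\{0\}$ be a finite-dimensional subspace of $E$, or let $V=E$ if $E$ is a Hilbert space. Define $R:E^*\to V$ by $(RF,v)=\langle F,v\rangle$ for all $v\in V$. Then

$$|RF|\le c_V\|F\|,\qquad c_V=\sup_{0\ne v\in V}\|v\|/|v|.$$

Choose $0<\alpha_m,\beta_m\le1\le K_m$. Put $t_m=\sum_{k<m}\beta_k$ and $(i_m,w_m)=\sigma_{\lfloor t_m\rfloor}$. Starting from $u_0\in V$, the method is

$$u_{m+1}=u_m-\beta_mRF_m,\qquad F_m=w_m\theta_m\big(A_{i_m}(u_m)-f^\delta_{i_m}\big)+\alpha_mJ(u_m-x^+), \tag{3.2}$$

where

$$\theta_m=\frac{K_m}{\max\{K_m,\ \|A_{i_m}(u_m)-f_{i_m}^\delta\|\}}.$$

Each step evaluates one mapping once. The factor $\theta_m$ truncates large residuals and takes the place of a growth condition.

For $p=(h,a)$ and $p'=(h',a')$ in $E\times E^*$, put

$$\|p\|=\|h\|+\|a\|,\qquad q(p)=\langle a,h\rangle,\qquad [p,p']=\langle a,h'\rangle+\langle a',h\rangle .$$

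For a monotone mapping $A$, write $\Delta(y,z)=(y-z,Ay-Az)$, so that $q(\Delta(y,z))\ge0$.

**Definition 3.1.** A pair $p$ is *neutral* for $A$ at $z$ if there are points $x_n$ with

$$\Delta(x_n,z)\rightharpoonup p\qquad\text{and}\qquad q(\Delta(x_n,z))\to0.$$

The point $z$ is *regular* for $A$ if $q\le0$ on the linear span of the neutral pairs. A *regular solution* of (3.1) is a point of $S$ that is regular for every $A_i$.

Let $\mathcal C_A(z)$ be the closed convex hull of the neutral pairs. It contains $0$. Monotonicity gives $q(\Delta(x_n,z)-\Delta(y,z))\ge0$. Expanding and passing to the limit, we obtain

$$[p,\Delta(y,z)]\le q(\Delta(y,z))\qquad\text{for all }p\in\mathcal C_A(z),\ y\in E. \tag{3.3}$$

In other words, $\mathcal C_A(z)$ lies in the zero sublevel set of the Fitzpatrick function [10] of the translated mapping.

**Theorem 3.2.** *Let $A:E\to E^*$ be monotone and hemicontinuous.*

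1. *If $A$ is inverse-strongly monotone or potential, every point is regular.*
2. *Every point of Gâteaux differentiability is regular. Hence the irregular points form a Lebesgue null set if $\dim E<\infty$, and a null set for every nondegenerate Gaussian measure if $A$ is locally Lipschitz.*
3. *If $A$ is norm continuous, the irregular points form a meager set.*

*Proof.* (1) It suffices to show that every neutral pair $(h,a)$ has $a=0$. This is immediate for an inverse-strongly monotone mapping.

Let $A=\varphi'$ and $\psi=\varphi-\langle Az,\cdot\rangle$, so that $z$ minimizes $\psi$. With $a_n=Ax_n-Az$ we have

$$\psi(y)\ge\psi(x_n)+\langle a_n,y-x_n\rangle\ge\psi(z)+\langle a_n,y-z\rangle-q(\Delta(x_n,z)).$$

In the limit, $a\in\partial\psi(z)=\{0\}$.

(2) In (3.3) take $y=z\pm tv$, divide by $t$, and let $t\downarrow0$. This gives

$$\langle a,v\rangle+\langle A'(z)v,h\rangle=0\qquad(v\in E)$$

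for every neutral pair $(h,a)$, and hence on their span. The choice $v=h$ yields $q(h,a)=-\langle A'(z)h,h\rangle\le0$.

The remaining assertions follow from two known theorems. A monotone mapping on $\mathbb R^n$ is differentiable almost everywhere [13]. A locally Lipschitz mapping from a separable Banach space to a reflexive one is Gâteaux differentiable outside a Gaussian null set [4, Chapter 6].

(3) The span of $\mathcal C_A(z)$ consists of the positive multiples of differences of its elements. So if $z$ is irregular, there are $p,p'\in\mathcal C_A(z)$ with $q(p-p')>0$.

Take $e,e'$ in a fixed countable dense subset of $E\times E^*$ and a rational $\varepsilon>0$ such that

$$q(v)>8\varepsilon\|v\|,\qquad v=e-e'. \tag{3.4}$$

Let $Z$ be the set of $z$ for which $\mathcal C_A(z)$ meets both the $\varepsilon$-ball about $e$ and the $\varepsilon$-ball about $e'$. These countably many sets cover the irregular points. We show that each is nowhere dense.

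Let $y,z\in Z$ and $\Delta=\Delta(y,z)$. Apply (3.3) at $z$ to a pair near $e$, and at $y$ to a pair near $e'$. Adding the results gives

$$[v,\Delta]\le2\varepsilon\|\Delta\|+2q(\Delta). \tag{3.5}$$

By continuity of $A$, this holds for all $y,z\in\overline Z$.

Suppose that $z$ is an interior point of $\overline Z$, and write $v=(h,a)$. For $t>0$, solve

$$A(z+th+\xi)+J\xi=Az+ta$$

for $\xi$, and put $y=z+th+\xi$. Then $\Delta=tv+(\xi,-J\xi)$, and

$$0\le q(\Delta)\le\tfrac14t^2\|v\|^2+t\|v\|\|\xi\|-\|\xi\|^2 .$$

Hence $\|\xi\|\le\frac32t\|v\|$ and $\|\Delta\|\le4t\|v\|$. In particular, $y\in\overline Z$ for small $t$.

Expanding $q(\Delta-tv)=-\|\xi\|^2$ gives

$$t[v,\Delta]=q(\Delta)+t^2q(v)+\|\xi\|^2\ge t^2q(v).$$

Now (3.5) implies $q(v)\le8\varepsilon\|v\|+8t\|v\|^2$. This contradicts (3.4) as $t\downarrow0$. □

Thus, for continuous monotone $A_0,\dots,A_N$, the system with data $f_i=A_i(x^*)$ has a regular solution for every $x^*$ outside one meager set. If each mapping is Gâteaux differentiable, potential or inverse-strongly monotone, every solution is regular.

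## 4. Ergodic convergence result

A *run* consists of the steps $0\le m<M$ of (3.2), and its duration is $T=t_M$. We regard $u,F,\theta,\alpha,\beta,K$ as step functions on $[0,T)$, taking their $m$th values on $[t_m,t_{m+1})$.

Put $B_i=A_i-f_i$. For $z\in S$, define the dissipation

$$d_m=\theta_m\langle B_{i_m}u_m,u_m-z\rangle\ge0.$$

Monotonicity gives

$$\langle B_ix,y-z\rangle\le\langle B_ix,x-z\rangle+\langle B_iy,y-x\rangle.$$

Take the supremum over $y$ in a small ball about $z$ on which $B_i$ is bounded. This yields a constant $C$, depending only on $z$ and the mappings, such that

$$\theta_m\|B_{i_m}u_m\|\le C\big(d_m+\|u_m-z\|+1\big). \tag{4.1}$$

**Theorem 4.1.** *Let $z$ be a regular solution of (3.1). Consider a sequence of runs, indexed by $j$, such that*

1. *$T\to\infty$, $\delta\to0$, and $\operatorname{dist}(v,V)\to0$ for every $v\in E$;*
2. *$\operatorname{av}(\alpha+\beta+1/K)\to0$;*
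3. *$\operatorname{av}\|u\|^2$ is bounded and $\operatorname{av}d\to0$.*

*Then every weak cluster point of the averages $\operatorname{av}u$ belongs to $S$.*

*Proof.* Pass to a subsequence with $\operatorname{av}u\rightharpoonup\bar x$. Write $(i(t),w(t))=\sigma_{\lfloor t\rfloor}$. The *proportion* of a subset of $[0,T]$ is its measure divided by $T$.

*Step 1. Removing a small set of times.* If $\theta<1$, then (4.1) gives

$$K\le C(d+\|u-z\|+1)+\delta.$$

The right side has bounded mean. For every $L>0$, the proportion of $\{\theta<1\}$ is therefore at most $L\operatorname{av}(1/K)+C'/L$. Hence it tends to zero.

If $t\in[t_m,t_{m+1})$ and $\lfloor t\rfloor\ne\lfloor t_m\rfloor$, then $t-\lfloor t\rfloor<\beta(t)$. For $T\ge1$, such times have proportion at most $2\varepsilon+\varepsilon^{-1}\operatorname{av}\beta$ for every $\varepsilon>0$. Their proportion also tends to zero.

Choose positive $\eta_j\to0$ with $\eta_j^{-1}\operatorname{av}d\to0$. Let $G_j$ be the set of times at which $\theta=1$, $d\le\eta_j$ and $\lfloor t\rfloor=\lfloor t_m\rfloor$. Its proportion tends to one. Define

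$$p_j=(h_j,a_j)=\mathbf 1_{G_j}\big(u-z,\ B_{i(t)}u\big).$$

Then $0\le q(p_j(t))\le\eta_j$ for all $t$, and $\operatorname{av}\|p_j\|^2$ is bounded by (4.1). Moreover,

$$\|F-wa_j\|\le2\delta+\alpha\|u-x^+\|+2C\,\mathbf 1_{G_j^c}\big(d+\|u-z\|+1\big).$$

The Cauchy–Schwarz inequality now gives

$$\operatorname{av}\|u-z-h_j\|\to0,\qquad\operatorname{av}\|F-wa_j\|\to0. \tag{4.2}$$

Let $p=(h,a)\in L^2(X;E\times E^*)$ be a limit supplied by Lemma 2.2. By (4.2), $\bar x=z+\int_Xh$.

*Step 2. The values of the limit.* Put $\mathcal C_i=\mathcal C_{A_i}(z)$. We claim that $p\in\mathcal C_i$ almost everywhere on the set $X_i\subset X$ where $\omega_0$ selects equation $i$.

Let $\ell$ be a continuous linear functional with $\ell\le c$ on $\mathcal C_i$. Necessarily $c\ge0$. Every weak cluster point of a bounded sequence $p_j(s_j)$ with $i(s_j)=i$ is neutral for $A_i$ at $z$. By reflexivity, $(\ell(p_j)-c)_+$ therefore tends to zero uniformly on the set where $i(t)=i$ and $\|p_j(t)\|\le L$. Where $\|p_j\|>L$, it is at most $\|\ell\|\|p_j\|^2/L$. Since $L$ is arbitrary,

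$$\operatorname{av}\big[\mathbf 1_{\{i(t)=i\}}(\ell(p_j)-c)_+\big]\to0.$$

Testing with nonnegative continuous functions supported in $X_i$ gives $\ell(p)\le c$ almost everywhere on $X_i$. By separability, $\mathcal C_i$ is a countable intersection of such half-spaces, and the claim follows.

*Step 3. The equation of the limit.* For $t\in\mathbb R$, put

$$p_\omega(t)=(h_\omega(t),a_\omega(t))=p\big(\tau^{\lfloor t\rfloor}\omega,\ t-\lfloor t\rfloor\big),$$

and let $w_\omega(t)$ be the weight in the letter $\omega_{\lfloor t\rfloor}$. We show that, for almost every $\omega$,

$$\dot h_\omega=-w_\omega a_\omega\quad\text{on }\mathbb R \tag{4.3}$$

in the sense of $E^*$-valued distributions.

Take $\phi\in C(\Omega)$, $\psi\in C_c^1(-1,1)$ and $v\in E$. Choose $v_j\in V$ with $v_j\to v$, and set

$$\chi(t)=\sum_{1\le n\le T-1}\phi(\tau^n\sigma)\psi(t-n).$$

The functions $\chi$ and $\chi'$ are bounded uniformly in $j$, and $\chi(0)=\chi(T)=0$. Summation by parts in (3.2) gives

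$$\int_0^T\chi'(t)\,(u(t)-z,v_j)\,dt=\sum_{m<M}\beta_m\chi(t_{m+1})\langle F_m,v_j\rangle .$$

Divide by $T$. Using (4.2), $v_j\to v$ and $\operatorname{av}(\beta\|a_j\|)\to0$, we obtain

$$\operatorname{av}\big[\chi'\,(h_j,v)-\chi w\langle a_j,v\rangle\big]\to0.$$

Outside two end intervals of bounded length, $\chi=\Phi\circ\pi$ and $\chi'=(\partial_s\Phi)\circ\pi$, where

$$\Phi(\omega,s)=\phi(\omega)\psi(s)+\phi(\tau\omega)\psi(s-1).$$

The end intervals contribute $O(T^{-1/2})$ to the mean. Lemma 2.2 and shift invariance therefore yield

$$\mathbb E\left[\phi(\omega)\int_{-1}^1\Big(\psi'\,(h_\omega,v)-\psi\,w_\omega\langle a_\omega,v\rangle\Big)dt\right]=0.$$

Since $\phi$ is arbitrary, the inner integral vanishes almost surely. Countable dense families of $\psi$ and $v$ give (4.3) on $(-1,1)$. The identity $p_{\tau\omega}(t)=p_\omega(t+1)$ extends it to $\mathbb R$.

*Step 4. The limit is constant at integer times.* Let $\mathcal L_i$ be the closed span of $\mathcal C_i$. By regularity, $-q$ is a nonnegative quadratic form on $\mathcal L_i$. Its zero set

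$$\mathcal L_i^0=\{p'\in\mathcal L_i:q(p')=0\}$$

is therefore a linear subspace.

Use the continuous representative of $h_\omega$, and put $g(\omega)=h_\omega(0)$. This function is measurable, being the limit in $H$ of $n\int_0^{1/n}h_\omega$. By (2.1), (4.3) and Step 2, $|h_\omega|$ is nondecreasing. In particular $|g(\omega)|^2\le\int_0^1|h_\omega|^2$, so $g\in L^2(\Omega;H)$. Also,

$$|g(\tau\omega)|^2-|g(\omega)|^2=-2\int_0^1w_\omega\,q(p_\omega)\,dt\ge0.$$

The left side has expectation zero. Consequently $p\in\mathcal L_i^0$ almost everywhere on $X_i$.

Restrict to a shift-invariant set of full measure on which these conclusions hold. If $\omega_0=\omega_0'=(i,w)$, then $p_\omega-p_{\omega'}\in\mathcal L_i^0$ almost everywhere on $[0,1]$. By (2.1) and (4.3), $|h_\omega-h_{\omega'}|$ is constant there. Lemma 2.3 shows that $g$ equals a constant $\bar h$ almost everywhere. We shrink the invariant set so that $g=\bar h$ on it.

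*Step 5. The limit solves every equation.* Fix $i$. Take $\omega,\omega'$ in this set with $\omega_0=(i,1)$ and $\omega_0'=(i,\sqrt2)$. The curves

$$y_1(t)=h_\omega(t)\quad(0\le t\le1),\qquad y_2(t)=h_{\omega'}(t/\sqrt2)\quad(0\le t\le\sqrt2)$$

both begin and end at $\bar h$. Extend them periodically. Both extensions satisfy $(y,-\dot y)\in\mathcal L_i^0$ almost everywhere, and so does their difference. By (2.1), $y_1=y_2$.

A continuous function with periods $1$ and $\sqrt2$ is constant. Hence $p=(\bar h,0)$ almost everywhere on $X$. It follows that $\bar x=z+\bar h$ and that $(\bar h,0)\in\mathcal C_i$ for every $i$. For this pair, (3.3) reads

$$\langle A_iy-f_i,\ y-\bar x\rangle\ge0\qquad(y\in E).$$

Minty's lemma gives $\bar x\in S$. □

## 5. Finite-dimensional approximation

In this section $V$ is finite-dimensional, $u_0=0$, and $\alpha,\beta,K$ are constant within a run. The output is the average $\bar u=M^{-1}\sum_{m<M}u_m$.

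**Theorem 5.1.** *Let $E$ be an **E**-space as in Section 2, and suppose that (3.1) has a regular solution. Consider a sequence of runs in which $\operatorname{dist}(v,V)\to0$ for every $v\in E$, $\alpha\to0$, $K\to\infty$, and*

$$\frac1\alpha\left(\delta+\operatorname{dist}(x^0,V)+\frac1{M\beta}+\beta c_V^2K^2\right)\to0. \tag{5.1}$$

*Then $\bar u\to x^0$ strongly in $E$.*

*Proof.* Put $T=M\beta$, $\varepsilon=\delta+1/T+\beta c_V^2K^2$ and $\rho^2=\operatorname{av}\|u-x^+\|^2$. Fix $z\in S$, and take $y\in V$ with $\|y-z\|=\gamma:=\operatorname{dist}(z,V)$. From (3.2),

$$|u_{m+1}-y|^2\le|u_m-y|^2-2\beta\langle F_m,u_m-y\rangle+\beta^2c_V^2\|F_m\|^2.$$

Since $\|F_m\|^2\le4K^2+2\alpha^2\|u_m-x^+\|^2$, summation gives

$$\operatorname{av}\langle F,u-y\rangle\le\frac{|y|^2}{2T}+\beta c_V^2\big(2K^2+\alpha^2\rho^2\big). \tag{5.2}$$

We estimate the two terms of $F$ from below. By (4.1), once $\gamma$ is small,

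$$
\begin{aligned}
w_m\theta_m\langle A_{i_m}u_m-f^\delta_{i_m},u_m-y\rangle
&\ge d_m-2C\gamma\big(d_m+\|u_m-z\|+1\big)-2\delta\|u_m-y\|\\
&\ge\tfrac12d_m-C'(\gamma+\delta)\big(1+\|u_m-x^+\|\big).
\end{aligned}
$$

The subgradient inequality for $\frac12\|\cdot\|^2$ gives

$$\langle J(u_m-x^+),u_m-y\rangle\ge\tfrac12\|u_m-x^+\|^2-\tfrac12\|y-x^+\|^2.$$

Inserting both estimates in (5.2), we find

$$\operatorname{av}d+\alpha\rho^2\le\alpha\|z-x^+\|^2+C_z(\gamma+\varepsilon)(1+\rho)+2\varepsilon\alpha^2\rho^2, \tag{5.3}$$

where $C_z$ does not depend on the run.

First take $z=x^0$ and divide by $\alpha$. By (5.1), $\rho$ is bounded and

$$\limsup\|\bar u-x^+\|\le\limsup\rho\le\|x^0-x^+\|. \tag{5.4}$$

Next take for $z$ a regular solution. Then (5.3) gives $\operatorname{av}d\to0$. Also $\beta\to0$, because $c_V$ is bounded away from zero. By Theorem 4.1, every weak cluster point of $\bar u$ lies in $S$.

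By (5.4), every such point equals $x^0$. Thus $\bar u-x^+\rightharpoonup x^0-x^+$ and the norms converge. Since $E$ is an **E**-space, the convergence is strong. □

**Remark 5.2.** The conditions on noise and approximation in (5.1) correspond to those of [12, Theorem 5.2]. The other two are met by taking $\beta$ small and then $M$ large. Neither uniformly bounded projections nor a Lipschitz estimate at the solution is needed.

## 6. Iterative regularization method of zero order

Now let $E=V=H$ be a separable Hilbert space, so that $R$ and $J$ are the identity. We use a single infinite iteration with

$$u_0=x^+,\qquad\alpha_m=\frac1{1+t_{m+1}},\qquad\sum_m\beta_m=\infty,\qquad K_m\to\infty,\qquad\sum_m\beta_m^2K_m^2<\infty. \tag{6.1}$$

For example, $\beta_m=\frac13(m+1)^{-2/3}$ and $K_m=\log(m+3)$ are admissible. None of these parameters depends on the mappings.

**Theorem 6.1.** *Suppose that (3.1) has a regular solution and that (6.1) holds. With exact data, $u_m\to x^0$ strongly. With noisy data, $u_{M(\delta)}\to x^0$ strongly as $\delta\to0$, provided that $M(\delta)\to\infty$ and $\delta\,t_{M(\delta)}\to0$.*

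*Proof.* Consider any sequence of runs with $M\to\infty$ and $\delta t_M\to0$. We allow $\delta=0$, so this covers both assertions. Put

$$s_m=1+t_m,\qquad\beta_m'=\beta_m\frac{s_{m+1}}{s_m}\le2\beta_m,\qquad y_m=u_m-\beta_m'w_m\theta_m\big(A_{i_m}u_m-f_{i_m}^\delta\big).$$

Then (3.2) becomes $s_{m+1}u_{m+1}=s_my_m+\beta_mx^+$. For $z\in S$ and $r_m=\|u_m-z\|$, we have

$$\|y_m-z\|^2\le r_m^2-2\beta_m'(d_m-2\delta r_m)+8\beta_m^2K_m^2.$$

Furthermore, $s_{m+1}r_{m+1}^2\le s_m\|y_m-z\|^2+\beta_m\kappa_m$ for either of the choices

$$\kappa_m=r_0^2,\qquad\kappa_m=2\langle x^+-z,u_{m+1}-z\rangle.$$

The first follows from convexity, and the second from $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$. Hence

$$s_{m+1}r_{m+1}^2+2\beta_ms_{m+1}d_m\le s_mr_m^2+\beta_m\kappa_m+4\delta\beta_ms_{m+1}r_m+8s_m\beta_m^2K_m^2. \tag{6.2}$$

Take $\kappa_m=r_0^2$. Let $\bar r=\max_{m\le M}r_m$ and $C_0=8\sum_m\beta_m^2K_m^2$. Summing (6.2) up to an index at which the maximum is attained gives

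$$\bar r^2\le r_0^2+C_0+4\delta s_M\bar r.$$

Thus $\bar r$ is bounded over all the runs. Dividing (6.2) by $s_{m+1}$ before summing gives

$$2\operatorname{av}d\le\frac{r_0^2+C_0}{t_M}+r_0^2\operatorname{av}\alpha+4\delta\bar r\to0.$$

Apply Theorem 4.1 with a regular solution $z$. All weak cluster points of $\operatorname{av}u$ lie in $S$. Since $x^0$ is the projection of $x^+$ onto $S$,

$$\limsup\langle x^+-x^0,\operatorname{av}u-x^0\rangle\le0. \tag{6.3}$$

Finally, sum (6.2) with $z=x^0$ and the second choice of $\kappa_m$:

$$r_M^2\le\frac{r_0^2}{s_M}+\frac2{s_M}\sum_{m<M}\beta_m\langle x^+-x^0,u_{m+1}-x^0\rangle+4\delta s_M\bar r+\frac8{s_M}\sum_{m<M}s_m\beta_m^2K_m^2.$$

We have $\|u_{m+1}-u_m\|\le C\beta_mK_m\to0$, uniformly over the runs. So the second term has nonpositive upper limit by (6.3). The last term tends to zero by Kronecker's lemma, and the other two tend to zero by assumption. □

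The same mechanism applies to products of nonexpansive mappings. For one mapping, the next result is contained in the theorems of Wittmann [17] and Baillon [2]. Bauschke's cyclic extension [3] assumes that the composition has no fixed points other than the common ones. Here no such relation, and no commutativity, is assumed.

**Theorem 6.2.** *Let $Q_0,\dots,Q_N:H\to H$ be nonexpansive, with common fixed point set $D$. Suppose that they are all Gâteaux differentiable at some point of $D$. Let $\sigma$ be normal in $\{0,\dots,N\}$, and let $x_0\in H$.*

1. *The sequence $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Q_{\sigma_n}x_n$ converges strongly to the projection of $x_0$ onto $D$.*
2. *The Cesàro means of the sequence $x_{n+1}=Q_{\sigma_n}x_n$ converge weakly to a point of $D$.*

*Proof.* Translate the point of differentiability to $0$ and put $U_i=Q_i'(0)$, so that $\|U_i\|\le1$. In both cases $(x_n)$ is bounded and $x_{n+1}-Q_{\sigma_n}x_n\to0$. By telescoping, the nonnegative numbers $e_n=\|x_n\|^2-\|Q_{\sigma_n}x_n\|^2$ have Cesàro limit zero.

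Nonexpansiveness at $x_n$ and $tv$, where $t>0$, gives

$$\langle x_n,v\rangle-\big\langle Q_{\sigma_n}x_n,\ t^{-1}Q_{\sigma_n}(tv)\big\rangle\le\frac{e_n}{2t}+\frac t2\|v\|^2.$$

Use both $v$ and $-v$, take Cesàro means, and then let $t\downarrow0$. This shows that $|\langle x_n,v\rangle-\langle x_{n+1},U_{\sigma_n}v\rangle|$ has Cesàro limit zero.

Take a subsequence along which the Cesàro means converge weakly to $\bar x$. Apply Lemma 2.2 to $t\mapsto x_{\lfloor t\rfloor}$, and put $g(\omega)=\int_0^1p(\omega,s)\,ds$. For $\phi\in C(\Omega)$, the means of $\phi(\tau^n\sigma)x_n$ and of $\phi(\tau^n\sigma)x_{n+1}$ converge weakly to $\mathbb E[\phi g]$ and $\mathbb E[\phi\,(g\circ\tau)]$, respectively. Hence

$$g(\omega)=U_{\omega_0}^*g(\tau\omega)\quad\text{almost surely}.$$

Thus $\|g\|\le\|g\circ\tau\|$, and shift invariance forces equality. The vectors whose norm is preserved by $U_i^*$ form the linear subspace $\ker(I-U_iU_i^*)$. So Lemma 2.3 applies, and $g=\bar x$ almost surely.

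In particular, over the indices with $\sigma_n=i$, both $x_n$ and $Q_ix_n$ have weak limiting mean $\bar x$. Expand $\|Q_ix_n-Q_i\bar x\|^2\le\|x_n-\bar x\|^2$ and average over these indices. The result is $\|Q_i\bar x-\bar x\|^2\le0$. Thus every weak cluster point of the Cesàro means lies in $D$.

For (1), let $y$ be the projection of $x_0$ onto $D$. Sum the inequalities

$$(n+2)\|x_{n+1}-y\|^2\le(n+1)\|x_n-y\|^2+2\langle x_0-y,x_{n+1}-y\rangle.$$

The Cesàro means of the last term have nonpositive upper limit, so $x_n\to y$.

For (2), $\|x_n-y\|$ converges for every $y\in D$. Hence $\langle x_n,y-y'\rangle$ converges for all $y,y'\in D$. If $y$ and $y'$ are weak cluster points of the means, this gives $\|y-y'\|^2=0$. □

**Remark 6.1.** In contrast with [6, 12, 16], Theorems 5.1 and 6.1 allow every mapping to be neither potential nor inverse-strongly monotone. They give no convergence rate. They also do not cover a system of the type in [12] if all its solutions are irregular for $A_0$.

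We close with examples showing why the schedule and the regularity hypothesis are needed.

**Example 6.3 (the weights in (1.1) fail).** In $\mathbb R^3$, let $A_0x=e_1\times x$, $A_1x=e_2\times x$ and $f_i=A_ix^*$. The only solution is $x^*$, and it is regular. With exact data, the solution of (1.1) satisfies

$$\langle x_\alpha-x^+,\ e_1+\alpha^\mu e_2\rangle=0.$$

It can therefore converge to $x^*$ only if $x^*$ lies in the plane $x^++e_1^\perp$. Theorem 6.1 gives convergence for every $x^*$.

**Example 6.4 (periodic schedules fail).** Let $N=1$, and replace $\sigma$ by any periodic sequence that uses both equations. Assume (6.1), with every nonnegative integer among the $t_m$. In $H=\mathbb C=\mathbb R^2$, take

$$A_kx=\mathrm i\nu_kx,\qquad f_k=0,\qquad x^+=1.$$

Choose $\nu_0>0>\nu_1$ so that $\nu(t)=w(t)\nu_{i(t)}$ has mean zero over a period. Scale them so that $|\int_s^t\nu|\le\frac12$ for all $s,t$. The only solution is $0$.

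Suppose that $u_m\to0$ with exact data. Then eventually $\theta_m=1$, and

$$s_{m+1}u_{m+1}=\big(1-\mathrm i\beta_m'\nu(t_m)\big)s_mu_m+\beta_m.$$

The factor in parentheses is $\exp(-\mathrm i\beta_m\nu(t_m)+O(\beta_m^2))$. Every product of sufficiently late consecutive factors thus has real part at least $\frac12$ and modulus at most $2$. Solving the recursion gives $\liminf\operatorname{Re}u_m\ge\frac12$, a contradiction.

**Example 6.5 (the exceptional set cannot be removed).** There are Lipschitz monotone mappings $A_0,A_1$ on $\mathbb C=\mathbb R^2$, with $0$ as their only common zero, such that every iteration

$$u_{m+1}=u_m-b_mA_0u_m-c_mA_1u_m-\lambda_m(u_m-1),\qquad u_0=1, \tag{6.4}$$

with $b_m,c_m,\lambda_m\ge0$ and $b_m+c_m+\lambda_m\le1$ satisfies $|u_m|\ge1/\sqrt2$ for all $m$. The weights may be chosen with full knowledge of the problem. The method of Theorem 6.1, with exact data and $x^+=1$, has this form when $\beta_m\le\frac13$.

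To construct the mappings, set

$$A(re^{\mathrm i\vartheta})=re^{\mathrm i\vartheta}\big(k(\vartheta)^2+\mathrm i\,v(\vartheta)\big).$$

On $[-\frac\pi4,\frac\pi4]$, let $k=0$ and $v=\frac56\vartheta$. On $[\frac\pi4,\frac{7\pi}4]$, let $k=\sin\big(\frac23(\vartheta-\frac\pi4)\big)$ and continue $v$ by $v'=(k')^2-k^2$. The increments of $v$ over the two intervals are $\frac{5\pi}{12}$ and $-\frac{5\pi}{12}$. Hence $k$ and $v$ extend to periodic Lipschitz functions, and $A$ is Lipschitz.

In the polar frame, the symmetric part of the Jacobian is

$$\begin{pmatrix}k^2&kk'\\ kk'&k^2+v'\end{pmatrix}.$$

It is positive semidefinite on both intervals, so $A$ is monotone. Put

$$A_0x=Ax+\tfrac{5\pi}{24}\,\mathrm ix,\qquad A_1x=Ax-\tfrac{5\pi}{24}\,\mathrm ix.$$

Their difference vanishes only at $0$, which is therefore their only common zero. On the sector $\Gamma=\{|\vartheta|\le\frac\pi4\}$ they equal $\frac56\mathrm i(\vartheta\pm\frac\pi4)x$.

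Suppose that $u_m\in\Gamma$ has argument $\vartheta$ and that $|u_m|\ge1/\sqrt2$. Then (6.4) can be written as

$$u_{m+1}=\lambda_m+(1-\lambda_m)y,\qquad y=u_m\big(1-\mathrm i\kappa(\vartheta-\vartheta^*)\big),$$

for some $\kappa\in[0,1]$ and $|\vartheta^*|\le\frac\pi4$. The argument of $y$ lies between $\vartheta$ and $\vartheta^*$, and $|y|\ge|u_m|$. Hence $u_{m+1}\in\Gamma$. Taking the inner product with $y/|y|$ gives

$$|u_{m+1}|\ge\lambda_m/\sqrt2+(1-\lambda_m)|y|\ge1/\sqrt2.$$

The assertion follows by induction.

These mappings are differentiable off the two closed boundary rays of $\Gamma$. Theorem 6.1 therefore solves the same system for every exact solution outside those rays.
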